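# Perfectly Hiding the Grain of a Distribution, with an Application to Uniformity Testing in the Huge Object Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distribution is *$m$-grained* if all its probabilities are multiples of $1/m$. Canonne, Sen and Yang (ITCS 2025) showed that testing this property with success probability $2/3$ requires $\Omega(m/\log m)$ samples. We ask how many samples it takes to do better than guessing *at all*.

Let the distance parameter $\varepsilon$ lie between $1/m$ and a small constant, and let the domain have at least $4\varepsilon m+2$ elements. We show that the answer is $\Theta(\sqrt{m/\varepsilon})$. From this order up to order $m/(\varepsilon\log m)$, the best advantage with $s$ samples is $\exp(-\Theta(m/(\varepsilon s)))$. The lower bound follows from a structural theorem. For a small constant $c$ and any $\ell\le cm$, the residues modulo $1/m$ of $\ell$ probabilities of a random distribution can be prescribed arbitrarily, while the law of $cm/\sqrt\ell$ samples stays exactly the same.

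As an application, we consider testing uniformity over $m$ strings of length $n$ in the Huge Object model. For small constant $\varepsilon$ and $n\ge C_\varepsilon\log m$, we determine the number of queries needed to beat guessing up to a factor $O(\log m)$.

## 1 Introduction

In distribution testing, an algorithm receives independent samples from an unknown distribution $D$ over a finite domain $\Omega$. It should accept if $D$ belongs to a property $\Pi$. It should reject if $D$ is *$\varepsilon$-far* from $\Pi$, meaning at total variation distance more than $\varepsilon$ from every member. The *advantage* of a tester is
$$\inf_{D\in\Pi}\Pr[\mathsf{accept}]\;-\sup_{D\ \varepsilon\text{-far from }\Pi}\Pr[\mathsf{accept}].$$

The usual definition of testing asks for constant advantage. A tester with any positive advantage can be mixed with a biased coin so that it answers correctly with probability above $1/2$ on every valid input. Below the usual sample complexity there are therefore two possibilities: the samples may carry weak evidence about the property, or they may carry none. We determine where one gives way to the other for two problems.

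**Grainedness**

A distribution $D$ is *$m$-grained* if $mD(i)$ is an integer for every $i\in\Omega$. Equivalently, $D$ is the law of a random entry of a dataset of size $m$. Confirming a conjecture of Goldreich and Ron [11], Canonne, Sen and Yang [9] proved that constant advantage requires $\Omega(m/\log m)$ samples when $\varepsilon$ is a small constant and $|\Omega|=\Omega(m)$.

Their proof rounds the roots of a Chebyshev polynomial of degree $\Theta(\log m)$ to multiples of $1/m$. The grid is fine enough to keep Chebyshev roots apart up to degree about $\sqrt m$, and one may wonder what those unused degrees mean for testing. Can a random dataset of size $m$ imitate a far-from-grained source *exactly*, and for how many samples?

Write $\mathrm{adv}(s)$ for the best advantage of an $s$-sample tester of $m$-grainedness. Our main result answers the question and also describes the advantage beyond the threshold.

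▶ **Theorem 1.1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following holds whenever $1/m\le\varepsilon\le\varepsilon_0$ and $|\Omega|\ge4\varepsilon m+2$.*

1. *If $s\le c\sqrt{m/\varepsilon}$, then $\mathrm{adv}(s)=0$.*
2. *If $C\sqrt{m/\varepsilon}\le s\le \frac{cm}{\varepsilon\log m}$, then $\mathrm{adv}(s)=\exp\left(-\Theta\left(\frac{m}{\varepsilon s}\right)\right)$.*

At the top of its range, the second item implies that constant advantage requires $\Omega(m/(\varepsilon\log m))$ samples, which contains the bound of [9]. The first item is a special case of a stronger statement: the whole vector of fractional parts can be hidden.

▶ **Theorem 1.2.** *There are absolute constants $c,C>0$ such that, for $1\le\ell\le cm$ and $s\le cm/\sqrt\ell$, there is a probability law $\mathcal L$ on $[\ell+1]^s$ with the following property. For every $\theta\in[0,1)^\ell$, the law $\mathcal L$ is a finite mixture of product laws $D^{\otimes s}$, each of which satisfies*
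$$mD(i)\equiv\theta_i\pmod 1\qquad\text{for all } i\in[\ell].$$
*For $s\ge Cm/\sqrt\ell$, no law has this property for both $\theta=(0,\dots,0)$ and $\theta=(\frac12,\dots,\frac12)$.*

Because the imitation is exact, it survives direct access to the dataset. The *threshold degree* of a promise problem on lists is the least degree of a real polynomial, in the indicators "entry $j$ equals $i$", that is positive on yes-instances and negative on no-instances.

▶ **Corollary 1.3.** *Let $1\le\ell\le cm$, and consider lists of length $2m$ over at least $\ell+1$ symbols. Distinguishing "every symbol occurs an even number of times" from "at least $\ell$ symbols occur an odd number of times" has threshold degree $\Theta(m/\sqrt\ell)$.*

**Uniformity in the Huge Object model**

In the Huge Object (DoHO) model of Goldreich and Ron [12], samples are $n$-bit strings and the tester pays one query for each bit it reads. Farness is measured by the earth mover distance (EMD) with respect to relative Hamming distance. Let $\Pi_m$ be the set of distributions that are uniform on some $m$ strings.

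Three fully read samples give a positive advantage for $\Pi_m$ (see Section 4), so this property looks very different from grainedness. Once bits are counted, the obstruction of Theorem 1.2 returns.

▶ **Theorem 1.4.** *For every sufficiently small constant $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds for $m\ge2$ and $n\ge C_\varepsilon\log m$. Let $q^*=\sqrt{\min(m,\,n/\log m)}$. Every DoHO tester for $\Pi_m$ with positive advantage makes $\Omega(q^*)$ queries, even if it is adaptive and takes arbitrarily many samples. A nonadaptive tester with $O(q^*\log m)$ queries achieves positive advantage.*

### 1.1 Overview of our techniques

**Lower bound for grainedness.** As in [21, 9], we draw the scaled probabilities $mD(1),\dots,mD(\ell)$ independently and give the remaining mass to one extra element. We construct a nonnegative random variable $X$ of mean $O(m/\ell)$ whose first $K\approx m/\sqrt\ell$ moments do not change when we condition on $X\bmod1$. It is built from a variable that hides its parity, by summing independent copies over all dyadic scales.

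The difficulty is that the independent draws sometimes add up to more than $m$. A constant-advantage lower bound can ignore this event. Ours cannot, since conditioning it away disturbs the moments.

We therefore give $X$ two further properties. Its tail is light enough that overflow has probability $e^{-\Omega(K)}$. Also, polynomials of degree $s$ in independent copies of $X$ satisfy $\|F\|_4\le e^{O(s)}\|F\|_2$, however many copies there are. A separating hyperplane then shows that the valid outcomes can be reweighted to restore every moment of degree $s\le cK$. Both properties follow from inequalities between low-order moments, so every conditioning of $X$ inherits them.

**Upper bound for grainedness.** The tester draws one element $i$ and counts how often it reappears. From this count it estimates a nonnegative function of $mD(i)$ that is nearly zero at the positive integers.

**The DoHO model.** We replace each element by a cluster of strings. A hidden bit vector determines whether the cluster consists of distinct strings or collapses to a single string. Theorem 1.2 lets us give half-integer mass to exactly the collapsed clusters, without changing the tester's view. A tester must then detect the collapse itself, which is expensive.

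### 1.2 Related work

Grained distributions were singled out by Goldreich [10], and lower bounds at constant advantage are due to [11, 9]. For the related problem of support size testing, the optimal dependence on $\varepsilon$ at constant advantage was found recently [20, 2]. We know of no earlier work on testing grainedness, or uniformity in the DoHO model, with arbitrarily small advantage.

The closest results come from query complexity. Bouland et al. [5] prove threshold degree bounds for problems with a gap, including $\widetilde\Omega(N^{1/4})$ for a gapped majority of collision problems, and derive consequences for property testing. Surjectivity of a list of length $N$, a problem with no gap, has threshold degree about $\sqrt N$ [8, 18]. For image size with a gap, Bun, Kothari and Thaler [7] prove a bounded-error quantum lower bound of $\widetilde\Omega(\sqrt N)$, which Kayal et al. [16] improve to $\Omega(\sqrt N)$; see also [2]. Our theorems require at the same time a gap, exact indistinguishability, and hard instances on prescribed translates of a lattice.

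Several ingredients are borrowed.

- Lemma 3.2 is the dual polynomial of Bogdanov, Mande, Thaler and Williamson [3].
- Trade-offs of the form $e^{\pm k^2/s}$, as in Lemmas 2.3 and 3.7, appear in [4, 3]. We give short proofs of the versions we need.
- The link between Fourier zeros and moments that ignore a fractional part is classical in dithering [13] and in the Strang–Fix conditions [19]. The dyadic sum is the usual construction of a refinable function.
- Our product of Fejér kernels is a polynomial version of Ingham's construction [14].
- Lemma 3.6 follows Austrin and Håstad [1], who used hypercontractivity to find $k$-wise independent distributions inside large sets.
- The polynomial in Lemma 2.2 is modelled on small-error approximations of AND [15, 6].

### 1.3 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $\|X\|_k=(\mathbb E|X|^k)^{1/k}$. The distance from $x$ to the nearest integer is $\langle x\rangle$. Implied constants are absolute, except that in Theorem 1.4 and Section 4 they may depend on $\varepsilon$. Recall that EMD is at most total variation distance.

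▶ **Fact 1.5.** *Let $x_i=mD(i)$. The distance from $D$ to the $m$-grained distributions lies between $\frac1{2m}\sum_i\langle x_i\rangle$ and $\frac1m\sum_i\langle x_i\rangle$.*

**Proof.** The lower bound holds coordinate by coordinate. For the upper bound, round each $x_i$ to a nearest integer. The total is then off by an integer of absolute value at most $\sum_i\langle x_i\rangle$, and we add or remove that many units. ◀

For an integer $r\ge1$, the Fejér polynomial $S_r$, of degree $r-1$, is defined by $S_r(\sin^2t)=\left(\frac{\sin rt}{r\sin t}\right)^2$.

▶ **Fact 1.6.** *For $z\in[0,1]$,*
$$\max\{0,\,1-(r-1)^2z\}\le S_r(z)\le\min\{1,\,1/(r^2z)\}.$$

**Proof.** Nonnegativity and the upper bounds follow from the definition and $|\sin rt|\le\min(1,r|\sin t|)$. With $z=\sin^2t$, we also have
$$S_r(z)=1-\frac2{r^2}\sum_{j,k\in[r]}\sin^2((j-k)t)\ge1-\frac{r^2-1}3z\ge1-(r-1)^2z.\qquad◀$$

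**Organization.** Section 2 gives the tester. Section 3 proves the lower bounds and completes Theorems 1.1 and 1.2 and Corollary 1.3. Section 4 proves Theorem 1.4, and Section 5 lists open problems.

## 2 Beating a random guess with $O(\sqrt{m/\varepsilon})$ samples

In this section we prove the algorithmic half of Theorem 1.1.

▶ **Theorem 2.1.** *There is an absolute constant $C$ such that, on any domain, for $\frac1{5m}\le\varepsilon\le1$ and $s\ge C\sqrt{m/\varepsilon}$,*
$$\mathrm{adv}(s)\ge\frac1{Cm^2}\exp\left(-\frac{Cm}{\varepsilon s}\right).$$

Throughout the section, $x$ denotes $mD(i)$ for a random $i\sim D$. If $D$ is grained, then $x$ is a positive integer. If $D$ is $\varepsilon$-far, Fact 1.5 gives $\mathbb E[\langle x\rangle/x]>\varepsilon$. Values $x>1/\varepsilon$ contribute at most $\varepsilon/2$ to this expectation, so Jensen's inequality yields
$$\mathbb E\left[(\langle x\rangle/x)^2\,\mathbf 1_{x\le1/\varepsilon}\right]\ge\varepsilon^2/4.\tag{1}$$

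▶ **Lemma 2.2.** *Let $\varepsilon\in(0,1]$ and $\tau=\lceil1/\varepsilon\rceil$. There is a polynomial $\varphi:[0,m]\to[0,1]$ of degree $O(\tau+\sqrt{m\tau})$ such that $\mathbb E\varphi(x)\le e^{-80\tau}$ if $D$ is $m$-grained, and $\mathbb E\varphi(x)\ge e^{-50\tau}$ if $D$ is $\varepsilon$-far.*

**Proof.** Set $a=40\tau$ and $r=\lceil\sqrt{8m/a}\,\rceil$, and define
$$P(x)=\prod_{j=1}^a\left(1-\frac xj\right),\qquad Q(x)=P(x)\,S_r(x/m)^a,\qquad\varphi=Q^2.$$
The degree of $\varphi$ is $2ar=O(\tau+\sqrt{m\tau})$.

If $x\in[t,t+1]$ for an integer $0\le t<a$, then $|Q(x)|\le t!\,(a-t)!/a!\le1$. If $a\le x\le m$, then Fact 1.6 gives
$$|Q(x)|\le(ex/a)^a\,(a/(8x))^a\le e^{-a}.$$
Since $Q$ vanishes on $[a]$, this proves both boundedness and the claim for grained $D$.

Now let $0<x\le1/\varepsilon$ with $x\le m$, and let $t\le\tau$ be an integer nearest to $x$. We use the bound $\prod_{j=1}^u(j-\frac12)\ge u!/(2a)$, valid for $0\le u\le a$. For $t=0$ it gives $|P(x)|\ge1/(2a)$. For $t\ge1$ it gives
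$$|P(x)|\ge\frac{\langle x\rangle\,(t-1)!\,(a-t)!}{4a^2\,a!}\ge\frac{\langle x\rangle}{x}\cdot\frac1{8a^2\binom at}.$$
Here $\binom at\le(40e)^\tau\le e^{5\tau}$. By Fact 1.6, $S_r(x/m)^a\ge(1-8x/a)^a\ge0.8^{40\tau}\ge e^{-9\tau}$. In both cases, therefore,
$$|Q(x)|\ge\frac{\langle x\rangle}x\cdot\frac{e^{-14\tau}}{8a^2}.$$
By (1), a far distribution has $\mathbb E\varphi(x)\ge\left(e^{-14\tau}/(25600\tau^3)\right)^2\ge e^{-50\tau}$. ◀

▶ **Lemma 2.3.** *Let $P$ be a polynomial of degree $k\le s$ with $|P|\le1$ on $[0,1]$. There are reals $f_0,\dots,f_s$ with $|f_j|\le12s^2e^{k^2/s}$ such that $\mathbb Ef_N=P(z)$ whenever $N\sim\mathrm{Bin}(s,z)$.*

**Proof.** In the expansion $P(\sin^2t)=\sum_{r=0}^kc_r\cos2rt$, every coefficient satisfies $|c_r|\le2$. It thus suffices to treat $\cos2rt$ and to prove the bound $3se^{r^2/s}$.

Consider the form $H(\alpha,\beta)=(\alpha+i\beta)^{s+r}(\alpha-i\beta)^{s-r}$. Its real part consists of the terms of even degree in $\beta$. Write this part as $\sum_jf_j\binom sj\beta^{2j}\alpha^{2s-2j}$. Substituting $(\alpha,\beta)=(\cos t,\sin t)$ shows that these $f_j$ have the required expectation.

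The squared Bombieri norm of a form $\sum_lh_l\beta^l\alpha^{2s-l}$ is $\sum_l|h_l|^2/\binom{2s}l$. It is proportional to the squared $L^2$ norm on the unit sphere of $\mathbb C^2$, and so is unitarily invariant. Passing to the coordinates $(\alpha\pm i\beta)/\sqrt2$ gives
$$\frac{f_j^2\binom sj^2}{\binom{2s}{2j}}\le\frac{4^s}{\binom{2s}{s+r}}\le(2s+1)e^{2r^2/s},$$
where the last step is the entropy bound for binomial coefficients. By Vandermonde's identity and log-concavity, $\binom{2s}{2j}\le(s+1)\binom sj^2$. Hence $|f_j|\le3se^{r^2/s}$. ◀

**Proof of Theorem 2.1.** We use $s+1$ samples, which affects only the constants. Suppose a statistic $f\in[-B,B]$ has expectations on grained and on far inputs that are separated by a gap $g$. Rejecting with probability $\frac12+\frac f{2B}$ then gives advantage at least $g/(2B)$. Let $i$ be the first sample.

*Case $s\le1000m$.* Let $N$ count the occurrences of $i$ among the other $s$ samples. Since $\varepsilon\ge1/(5m)$, the polynomial of Lemma 2.2 has degree $k=O(\sqrt{m/\varepsilon})$, so $k\le s$. Apply Lemma 2.3 to $\varphi(mz)$ and use the statistic $f_N$. The advantage is at least $e^{-51\tau-k^2/s}/(24s^2)$. Both $\tau$ and $k^2/s$ are $O(m/(\varepsilon s))$, as required.

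*Case $s>1000m$.* Let $\lambda=s/(2m)$ and $\gamma=4\pi^2/\lambda$. Draw $\mathrm{Poi}(s/2)$ further samples, so that $i$ occurs $N\sim\mathrm{Poi}(\lambda x)$ times among them. Use the real statistic
$$f_N=\int_{-1}^1(1-|\xi|)\left(1+\frac{2\pi\mathrm i\xi-\gamma}\lambda\right)^Nd\xi,\qquad \mathrm i=\sqrt{-1}.$$
Since $\gamma^2+4\pi^2\le2\gamma\lambda$, the base of the power has modulus at most $1$, and so $|f_N|\le1$. Moreover,
$$\mathbb E[f_N\mid x]=e^{-\gamma x}\left(\frac{\sin\pi x}{\pi x}\right)^2.$$
The expectation is zero for grained $D$. For far $D$, (1) and $|\sin\pi x|\ge2\langle x\rangle$ show that it is at least
$$g=\frac{\varepsilon^2}{\pi^2}\exp\left(-\frac{8\pi^2m}{\varepsilon s}\right)\ge\frac{e^{-s/1000}}{250m^2}.$$
If the Poisson sample size exceeds $s$, we use the statistic $0$ instead. This happens with probability at most $e^{-s/6}\le g/4$, so a gap of $g/2$ remains. ◀

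## 3 Hiding the fractional parts (Proof of Theorems 1.1 and 1.2)

The lower bounds rest on the following lemma.

▶ **Lemma 3.1.** *There is an absolute constant $\Lambda$ such that, for all integers $b,T\ge1$, with $K=bT$, there is a random variable $X\in[0,66b^2T]$ with the following properties. Below, $X_1,X_2,\dots$ are independent copies of $X$.*

**(a)** *For every $\theta\in[0,1)$ there is a variable $X^\theta$, supported on $(\theta+\mathbb Z)\cap[0,66b^2T]$, with $\mathbb E(X^\theta)^j=\mathbb EX^j$ for all $0\le j<K$.*

**(b)** *For all integers $\ell,k\ge1$, we have $\|X_1+\dots+X_\ell\|_k\le10^4(\ell T+bk)$.*

**(c)** *For every $\ell$ and every polynomial $F$ of total degree at most $s\le K$,*
$$\|F(X_1,\dots,X_\ell)\|_4\le\Lambda^s\,\|F(X_1,\dots,X_\ell)\|_2.$$

### 3.1 Construction of $X$

We start from a distribution on the cube that hides parity.

▶ **Lemma 3.2** ([3])**.** *Let $L=64b^2$. There is a distribution $\mu$ on $\{0,1\}^L$ such that $\mu(0)\ge1/4$ and $\mathbb E_\mu[(-1)^{|y|}P(y)]=0$ for every polynomial $P$ of degree less than $4b$.*

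**Proof.** Let $\mathcal H$ be the family of subsets of $[L]$ of size at most $L/2-2b$. With $\chi_S(y)=(-1)^{\sum_{j\in S}y_j}$, put
$$\mu(y)=\frac1{2^L|\mathcal H|}\Big(\sum_{S\in\mathcal H}\chi_S(y)\Big)^2.$$
This is a distribution by Parseval's identity. The function $\mu P$ has degree less than $L$, so it is orthogonal to parity. Every value of $\mathrm{Bin}(L,\frac12)$ has probability at most $1/\sqrt L$, which gives $\mu(0)=|\mathcal H|/2^L\ge\frac12(1-4b/\sqrt L)=\frac14$. ◀

Next we make the tail of $|y|$ light.

▷ **Claim 3.3.** There is a variable $A\in\{0,\dots,64b^2\}$ such that $\mathbb E[(-1)^AA^j]=0$ for $0\le j<b$, and
$$\|A\|_k\le256k^4\ \text{ for all integers }k\ge1,\qquad\mathbb Ee^{A/(64b)}\le e^{4/b}.$$

**Proof.** Define
$$g(x)=(1-x/L)^b\prod_{j\ge1}S_{\lceil b/j^2\rceil}(x/L).$$
All but finitely many factors equal $1$, and $\deg g\le b+b\sum_j j^{-2}<3b$. Also $g\ge0$ on $[0,L]$ and $g(0)=1$.

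Let $\Pr[A=x]$ be proportional to $g(x)\Pr_\mu[|y|=x]$. The normalizing sum is at least $1/4$. Applying Lemma 3.2 to $g(|y|)\,|y|^j$ gives the parity condition.

By Fact 1.6, the $j$-th Fejér factor is at most $\min(1,64j^4/x)$. The factor $(1-x/L)^b$ is at most $e^{-x/(64b)}$. Using the first $k$ Fejér factors, we obtain
$$\mathbb E\left[A^ke^{A/(64b)}\right]\le4\cdot64^k(k!)^4.$$
This gives the bound on $\|A\|_k$. The case $k=1$, together with $e^u\le1+ue^u$, gives $\mathbb Ee^{A/(64b)}\le1+4/b$. ◁

With independent copies $A_{t,j}$ of $A$, let
$$Y=\sum_{t=1}^T\sum_{j\ge1}2^{-j}A_{t,j}\in[0,64b^2T].$$
Each inner sum is a convex combination, so $\mathbb Ee^{Y/(64b)}\le e^{4T/b}$.

We will use twice the following consequence of Markov's inequality. For a nonnegative variable $W$,
$$\mathbb Ee^{W/\beta}\le e^{\alpha}\quad\Longrightarrow\quad\|W\|_k\le\beta(\alpha+k).\tag{2}$$
Indeed, $W/\beta-\alpha$ is stochastically dominated by a standard exponential variable.

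Set $R_k=\min(Tk^4,\,T+bk)$. The triangle inequality and (2) give
$$\|Y\|_k\le256R_k.\tag{3}$$
The sequence $R_k$ is nondecreasing, $R_k\ge k$, and
$$R_j\le(1+j/k)^4R_k\qquad\text{for all }j,k\ge1.\tag{4}$$

The variable $Y$ already hides its fractional part. To obtain (c), we add integer noise which, for each $k\le K$, puts mass on a progression of $k+1$ points spanning an interval of length about $R_k$. Draw $J\in[K]$ with probability proportional to $e^{-5J}$, so that
$$e^{-5j}\le\Pr[J=j]\le e^{5-5j},\qquad\mathbb Ee^{4J}\le e^5.$$
Let $h_j=\lfloor R_j/j\rfloor\ge R_j/(2j)$. Given $J$, let $Z$ be uniform on $\{0,h_J,\dots,Jh_J\}$. Finally, with $Z$ independent of $Y$, set
$$X=Y+Z.$$

Since $Z\le R_J\le T+bK$, we have $X\le66b^2T$. By (4), $\mathbb EZ^k\le R_k^k\,\mathbb Ee^{4J}\le e^5R_k^k$. Together with (3), this gives
$$\|X\|_k\le405R_k\qquad\text{for all integers }k\ge1.\tag{5}$$

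▷ **Claim 3.4.** There is an absolute constant $\Gamma\ge1$ such that $\|P(X)\|_4\le\Gamma^k\|P(X)\|_2$ for every univariate polynomial $P$ of degree $k\in[K]$.

**Proof.** By (3), $\Pr[Y\le512R_k]\ge1/2$. Hence some $y\in[0,512R_k]$ satisfies $\mathbb EP(y+Z)^2\le2\|P(X)\|_2^2$. The variable $Z$ takes each of the values $0,h_k,\dots,kh_k$ with probability at least $e^{-5k}/(k+1)\ge e^{-6k}$. Therefore
$$M:=\max_{0\le j\le k}|P(y+jh_k)|\le\sqrt2\,e^{3k}\|P(X)\|_2.$$
These $k+1$ nodes lie in $[0,513R_k]$. For $x\ge0$, Lagrange interpolation gives
$$|P(x)|\le M\sum_{j=0}^k\frac{(x+513R_k)^k}{h_k^k\,j!\,(k-j)!}\le M\left(4e\left(\frac x{R_k}+513\right)\right)^k.$$
Thus $\|P(X)\|_4\le M\big(4e(\|X\|_{4k}/R_k+513)\big)^k$. By (4) and (5), the ratio $\|X\|_{4k}/R_k$ is bounded by an absolute constant. ◁

**Proof of Lemma 3.1.** We verify the three properties in turn.

*Proof of (a).* By Claim 3.3, the function $u\mapsto\mathbb Ee^{iuA}$ vanishes to order at least $b$ at every odd multiple of $\pi$. Let $\nu$ be a nonzero integer, and write it as $2^{j-1}$ times an odd number. Each of the $T$ summands $2^{-j}A_{t,j}$ contributes a factor to $\xi\mapsto\mathbb Ee^{2\pi i\xi X}$ that vanishes to order at least $b$ at $\xi=\nu$. The remaining factor is smooth. Consequently,
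$$\mathbb E\left[X^ke^{2\pi i\nu X}\right]=0\qquad(0\le k<K,\ \ \nu\in\mathbb Z\setminus\{0\}).$$

So the measure $E\mapsto\mathbb E[X^k\mathbf 1_{X\bmod1\in E}]$ on the circle equals $\mathbb EX^k$ times Lebesgue measure. In particular, $X\bmod1$ is uniform. For almost every $\theta$, the conditional law of $X$ given $X\bmod1=\theta$ has the required moments and support. For any other $\theta$, take a weakly convergent subsequence of such laws along $\theta_r\to\theta$. All of them live on a fixed compact interval, so the limit has the same moments, and it is supported on $\theta+\mathbb Z$.

*Proof of (b).* The variable $Z'=\max(Z-T,0)$ is at most $\min(TJ^4,bJ)$. Using $e^u\le1+ue^u$ and $J^4\le e^{3J}$, we get
$$\mathbb Ee^{Z'/b}\le1+\frac Tb\,\mathbb E[J^4e^J]\le1+e^5\,\frac Tb.$$
Hence $\mathbb Ee^{X/(64b)}\le e^{(4+1+e^5)T/b}\le e^{154T/b}$. Apply (2) to the sum of $\ell$ copies, with $\beta=64b$ and $\alpha=154\ell T/b$.

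*Proof of (c).* We tensorize Claim 3.4 in the standard way (cf. [17, Chapters 9–10]). Since $X$ has infinite support, it has orthonormal polynomials $p_0=1,p_1,\dots,p_K$. Set $\rho=1/(3\Gamma)$.

Given reals $a_0,\dots,a_K$, let $G=\sum_{k\ge1}\rho^ka_kp_k(X)$ and $\sigma^2=\sum_{k\ge1}a_k^2$. Then $\mathbb EG=0$ and $\|G\|_4\le\sigma\sum_{k\ge1}3^{-k}=\sigma/2$. Since $4a_0G^3\le2a_0^2G^2+2G^4$,
$$\mathbb E(a_0+G)^4\le a_0^4+8a_0^2\,\mathbb EG^2+3\,\mathbb EG^4\le(a_0^2+\sigma^2)^2.\tag{6}$$

If $F_0,\dots,F_K$ are functions of $X_1,\dots,X_{\ell-1}$, applying (6) conditionally gives
$$\Big\|\sum_k\rho^kp_k(X_\ell)F_k\Big\|_4^2\le\Big\|\sum_kF_k^2\Big\|_2\le\sum_k\|F_k\|_4^2.$$
Write $p_\alpha=\prod_ip_{\alpha_i}(X_i)$ for a multi-index $\alpha$. Induction on $\ell$ now yields $\|\sum_\alpha\rho^{|\alpha|}a_\alpha p_\alpha\|_4^2\le\sum_\alpha a_\alpha^2$. A polynomial of total degree at most $s$ is a combination of the orthonormal functions $p_\alpha$ with $|\alpha|\le s$. This proves (c) with $\Lambda=1/\rho$. ◀

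### 3.2 Putting it together: perfect indistinguishability

Let $\eta=10^{-6}$. Given $1\le\ell\le\eta m$, apply Lemma 3.1 with $T=\lfloor\eta m/\ell\rfloor$ and $b=\lfloor\sqrt\ell\rfloor$. Then
$$bK=b^2T\le\ell T\le\eta m,\qquad\frac{\eta m}{4\sqrt\ell}\le K\le\frac{\eta m}{\sqrt\ell}.\tag{7}$$
For $\theta\in[0,1)^\ell$, let $W^\theta$ be the vector with independent coordinates distributed as $X^{\theta_1},\dots,X^{\theta_\ell}$. By (a),
$$\mathbb EF(W^\theta)=\mathbb EF(X_1,\dots,X_\ell)\qquad\text{whenever }\deg F<K.\tag{8}$$
For $x\in\mathbb R_{\ge0}^\ell$ with $\sum_ix_i\le m$, let $D_x$ be the distribution on $[\ell+1]$ with $D_x(i)=x_i/m$ for $i\le\ell$.

▶ **Observation 3.5.** *Every coordinate of $W^\theta$ is at most $m/2$, and $\Pr[\sum_iW_i^\theta>m/2]\le e^{1-K}$.*

**Proof.** The first statement follows from $66b^2T\le66\eta m$. The second is trivial if $K=1$. Otherwise, (8), (b) and (7) give $\|\sum_iW_i^\theta\|_{K-1}\le2\cdot10^4\eta m\le m/(2e)$, and we apply Markov's inequality. ◀

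The next lemma removes a rare event without changing low-order moments.

▶ **Lemma 3.6.** *Let $W$ be a finitely supported random vector, and let $M\ge1$. Suppose that $\|F(W)\|_4\le M\|F(W)\|_2$ for all polynomials $F$ of degree at most $s$. Let $\mathcal G$ be a subset of the support with $\beta:=\Pr[W\notin\mathcal G]<1/(4M^4)$. Then some distribution on $\mathcal G$ has the same moments as $W$ up to total degree $s$.*

**Proof.** Suppose not. Then the moment vector of $W$ lies outside the convex hull of the monomial vectors of the points of $\mathcal G$. Strict separation gives a polynomial $F$ of degree at most $s$ with $\mathbb EF(W)=0$ and $F>0$ on $\mathcal G$. By Cauchy–Schwarz,
$$0<\|F\|_1=2\,\mathbb E\max(-F,0)\le2\sqrt\beta\,\|F\|_2.$$
Hölder's inequality gives $\|F\|_2^3\le\|F\|_1\|F\|_4^2$, so $\|F\|_2\le M^2\|F\|_1$. Hence $1\le2M^2\sqrt\beta$, a contradiction. ◀

**Proof of Theorem 1.2.** Let $1\le s\le cm/\sqrt\ell$. If $c\le\eta$ is small enough, (7) ensures that $4s<K$ and $e^{1-K}<1/(4\Lambda^{4s})$.

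For $F$ of degree at most $s$, identity (8) applies to $F^2$ and $F^4$. Property (c) therefore holds for $W^\theta$, with $M=\Lambda^s$. By Observation 3.5 and Lemma 3.6, there is a finitely supported distribution $\pi_\theta$ on
$$\Big\{x\in\theta+\mathbb Z^\ell:\ x\ge0,\ \sum_ix_i\le m/2\Big\}$$
whose moments up to degree $s$ equal those of $(X_1,\dots,X_\ell)$. Each probability of $D_x^{\otimes s}$ is a polynomial in $x$ of degree at most $s$. Hence $\mathcal L=\mathbb E_{x\sim\pi_\theta}D_x^{\otimes s}$ does not depend on $\theta$.

For the converse, the choice $\theta=0$ forces $D$ to be grained. By Fact 1.5, the choice $\theta=(\frac12,\dots,\frac12)$ forces distance at least $\ell/(4m)$ from grainedness. Theorem 2.1 with $\varepsilon=\ell/(5m)$ separates any two such mixtures once $s\ge Cm/\sqrt\ell$. ◀

**Proof of Corollary 1.3.** For $\theta=0$ or $\theta=(\frac12,\dots,\frac12)$, draw $x\sim\pi_\theta$. Then order uniformly at random the list in which symbol $i$ occurs $2mD_x(i)$ times. This yields a yes-instance in the first case and a no-instance in the second.

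Given $x$, the expectation of a degree-$s$ monomial in the indicators is a constant times a product of falling factorials of the multiplicities. It therefore has degree at most $s$ in $x$. So every polynomial of degree at most $cm/\sqrt\ell$ has equal expectations in the two cases, and cannot have the required signs.

Conversely, run the tester of Theorem 2.1 with $\varepsilon=\ell/(5m)$ on random entries of the list. Its acceptance probability is a polynomial of degree $O(m/\sqrt\ell)$ in the indicators. Subtracting a constant gives the required signs. ◀

### 3.3 The advantage beyond the threshold

▶ **Lemma 3.7.** *Let $f(z)$ be the acceptance probability of an algorithm that sees $s$ independent coins of bias $z$. On $[0,1]$, the function $f$ is within $2se^{-K^2/(2s)}$ of a polynomial of degree less than $K$.*

**Proof.** We have $f(z)=\sum_jf_j\binom sjz^j(1-z)^{s-j}$ with $f_j\in[0,1]$. Write $f(\sin^2t)=\sum_{|k|\le s}c_ke^{2ikt}$, where $c_k=c_{-k}$. If $t$ has imaginary part $u$, then
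$$|f(\sin^2t)|\le(|\sin t|^2+|\cos t|^2)^s=\cosh(2u)^s\le e^{2su^2}.$$
Computing the Fourier coefficients on the lines $|u|=|k|/(2s)$ gives $|c_k|\le e^{-k^2/(2s)}$. Discard the terms with $|k|\ge K$. ◀

**Proof of Theorem 1.1.** Let $\ell=\lfloor4\varepsilon m\rfloor+1$. Then $4\varepsilon m<\ell\le5\varepsilon m$ and $\ell+1\le|\Omega|$. For $\varepsilon_0$ small enough, Theorem 1.2 applies to this $\ell$. A distribution $D_x$ is grained if $x\in\mathbb Z^\ell$, and it is $\varepsilon$-far if $x\in(\frac12+\mathbb Z)^\ell$. The first item follows.

In the second item, the lower bound on $\mathrm{adv}(s)$ is Theorem 2.1. The factor $1/(Cm^2)$ is absorbed because $m/(\varepsilon s)\ge(\log m)/c$.

For the upper bound, fix a tester. Let $f(x)$ be its acceptance probability on $D_x$, and set $f(x)=0$ when $\sum_ix_i>m$. Put $U=W^{(0,\dots,0)}$ and $V=W^{(1/2,\dots,1/2)}$. By Observation 3.5, the advantage is at most $\mathbb Ef(U)-\mathbb Ef(V)+e^{1-K}$.

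Replace the coordinates of $U$ by those of $V$ one at a time. At step $i$, condition on the other coordinates and let $\sigma$ be their sum. Each hybrid is some $W^\theta$, so $\sigma\le m/2$ except with probability $e^{1-K}$.

When $\sigma\le m/2$, the ratio $z=x_i/(m-\sigma)$ lies in $[0,1]$. A sample of $D_x$ can be generated from one coin of bias $z$, used to choose between the elements $i$ and $\ell+1$, together with randomness independent of $z$. The variables $U_i$ and $V_i$ have equal moments below order $K$. By Lemma 3.7, the step changes the conditional expectation by at most $4se^{-K^2/(2s)}$.

By (7), $K\le\sqrt{m/\varepsilon}\le s$. Summing over the steps gives
$$\mathrm{adv}(s)\le(\ell+1)e^{1-K}+4\ell s\,e^{-K^2/(2s)}\le10\,\ell s\,e^{-K^2/(2s)}.$$
Finally, $K^2\ge\eta^2m/(80\varepsilon)$ and $\ell s\le m^3$. For $s\le cm/(\varepsilon\log m)$ with $c$ small enough, the right-hand side is $\exp(-\Omega(m/(\varepsilon s)))$. ◀

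## 4 Uniformity testing in the DoHO model

In this section we prove Theorem 1.4. The lower bound uses the freedom in Theorem 1.2 to choose each $\theta_i$ separately.

**Proof of the lower bound.** Suppose a tester with $q\le c'q^*$ queries, for a small constant $c'$, accepts members of $\Pi_m$ with probability at least $\alpha$ and far inputs with probability at most $\alpha'<\alpha$. We may assume $q\ge1$, so that $m$ and $n/\log m$ are large. Samples that are never queried are irrelevant, so we may also assume that the tester takes $q$ samples.

*The instances.* Let $\ell=2h$ be the largest even integer allowed by Theorem 1.2, so $\ell=\Theta(m)$. By the Gilbert–Varshamov bound, there are codewords $u_1,\dots,u_{\ell+1}$ of length $\lceil n/2\rceil$ at pairwise distance at least $n/8$. Let $w=\lceil\log_2m\rceil$, and let $b$ be the largest integer such that $L=64b^2$ satisfies $Lw\le\lfloor n/2\rfloor$. Then $b=\Theta(\sqrt{n/\log m})$, and so $q<4b$.

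Our strings consist of a codeword, then $L$ blocks of $w$ bits, then zeros. An instance is specified by two objects:

- vectors $y_1,\dots,y_h\in\{0,1\}^L$, extended by $y_{h+i}=y_i$ and $y_{\ell+1}=1^L$;
- nonnegative masses $x_1,\dots,x_{\ell+1}$ with sum $m$, where $x_i$ is an integer whenever $y_i\ne0$.

If $y_i=0$, cluster $i$ is the single string $(u_i,0)$, with probability $x_i/m$. Otherwise, choose $x_i$ distinct labels in $\{0,1\}^w$ uniformly at random. For each label $\lambda$, give probability $1/m$ to the string that starts with $u_i$ and has $y_{ij}\cdot\lambda$ in block $j$. If every $y_i$ is nonzero, the instance belongs to $\Pi_m$.

Suppose instead that at least $\ell/4$ of the $x_i$ lie in $\frac12+\mathbb Z$. Decoding to the nearest codeword maps the instance to $D_x$, and maps any member of $\Pi_m$ to an $m$-grained distribution. By Fact 1.5, these images are at distance at least $\ell/(16m)$. Changing the decoding of a string of the instance requires at least $n/16$ bit flips. The instance is therefore at EMD at least $\ell/(256m)$ from $\Pi_m$, which exceeds $\varepsilon$ when $\varepsilon$ is a small enough constant.

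*Acceptance is a polynomial.* To a sequence $\omega$ of $q$ pairs (cluster, label), assign the weight
$$m^{-q}\prod_i\frac{(x_i)_{r_i}}{(2^w)_{r_i}}.$$
Here $r_i$ is the number of distinct labels occurring with cluster $i$, and $(\cdot)_r$ is the falling factorial. Let $F(x,y)$ be the sum over $\omega$ of this weight times the probability that the tester accepts the strings described by $\omega$ and $y$.

The function $F$ has degree at most $q$ in $x$. It also has degree at most $q$ in $y$, because given $\omega$ each queried bit is a constant or a single variable $y_{ij}$.

On every instance, $F(x,y)$ is the acceptance probability averaged over the labels. For integer $x$, the weight is exactly the probability of $\omega$. If $y_i=0$, the labels of cluster $i$ do not affect the strings. Summing its factor over all labelings of its $k\le q\le2^w$ samples gives $\sum_r\left\{{k\atop r}\right\}(x_i)_r=x_i^k$, where the coefficients are Stirling numbers of the second kind. This is the correct factor for every real $x_i$.

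*Averaging out the masses.* For $i\le\ell$, set $\theta_i(y)=\frac12$ if $y_i=0$, and $\theta_i(y)=0$ otherwise. Zero vectors come in pairs, so $x_{\ell+1}$ is an integer under $\pi_{\theta(y)}$, and we obtain valid instances. The moments of $\pi_\theta$ up to degree $q$ do not depend on $\theta$. Hence
$$G(y):=\mathbb E_{x\sim\pi_{\theta(y)}}F(x,y)=\mathbb E_{x\sim\pi_0}F(x,y)$$
is a polynomial of degree at most $q$. It satisfies $G(y)\ge\alpha$ if all of $y_1,\dots,y_h$ are nonzero, and $G(y)\le\alpha'$ if at least $h/4$ of them are zero.

*No such polynomial exists.* This last step is an instance of the gapped-AND amplification of [5], and we derive it from the lemmas above. Let $\mu_0$ and $\mu_1$ be the distribution of Lemma 3.2 conditioned on even and odd weight, respectively. They agree on polynomials of degree less than $4b$. Moreover $\mu_1(0)=0$, and $\mu_0=\frac12\delta_0+\frac12\nu$ for some distribution $\nu$.

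For $z\in\{0,1\}^h$, let $H(z)$ be the expectation of $G$ when $y_i=0$ for $z_i=1$, and $y_i\sim\nu$ independently otherwise. Then $H$ has degree at most $q$, and $H(z)\le\alpha'$ whenever $|z|\ge h/4$. For uniform $z$,
$$\mathbb EH(z)=\mathbb E_{\mu_0^{\otimes h}}G=\mathbb E_{\mu_1^{\otimes h}}G\ge\alpha.$$

Bonami's inequality [17, Chapter 9] states that $\|P\|_4\le3^{q/2}\|P\|_2$ for polynomials of degree at most $q$ on the uniform cube. Hoeffding's inequality gives $\Pr[|z|<h/4]\le e^{-h/8}<1/(4\cdot9^q)$. By Lemma 3.6, $\mathbb EH(z)$ is an average of values of $H$ on $\{|z|\ge h/4\}$. It is thus at most $\alpha'$, a contradiction. ◀

**Proof of the upper bound.** We give one tester with $O(\sqrt{n\log m})$ queries and one with $O(\sqrt m\log m)$ queries. The smaller of these bounds is $O(q^*\log m)$. As in Section 2, it suffices to find a bounded statistic whose expectations are separated by a positive gap.

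*Three samples.* For independent samples $v,v',v''$, let
$$\Delta=\mathbb E\big[(m\mathbf 1_{v=v'}-1)(m\mathbf 1_{v=v''}-1)\big]=\sum_vD(v)(mD(v)-1)^2.$$
This vanishes on $\Pi_m$. In general, let $S=\{v:mD(v)\ge1/2\}$. Then
$$\|D-\mathbf 1_S/m\|_1\le2\sum_vD(v)\,|mD(v)-1|\le2\sqrt\Delta.$$
Adjusting $S$ to have size $m$ costs at most another $2\sqrt\Delta$. So $D$ is within total variation distance $2\sqrt\Delta$ of $\Pi_m$, and far inputs have $\Delta\ge\varepsilon^2/4$.

For $2^{-n}\le\delta\le1/3$, the AND of $n$ bits has a pointwise $\delta$-approximation of degree $O(\sqrt{n\log(1/\delta)})$ [6]. Use it, with $\delta=\varepsilon^2/(30m^2)$, in place of each equality indicator. The statistic changes by at most $3m^2\delta=\varepsilon^2/10$, so a gap remains. It is now a polynomial of degree $O(\sqrt{n\log m})$ in the sampled bits. Querying one random monomial and rescaling gives a bounded unbiased estimate of it.

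*A random projection.* We follow the projection method of [12]. Let $\zeta=\varepsilon/10$. Choose a list $I$ of $\lceil\zeta^{-1}\ln(4m/\zeta)\rceil$ independent uniform coordinates, and let $D_I$ be the projection of $D$ to them. If $D\in\Pi_m$, then $D_I$ is always $m$-grained.

Call $I$ *good* if two independent samples agree on $I$, while being at relative distance more than $\zeta$, with probability at most $\zeta/(2m)$. By Markov's inequality, $I$ is good with probability at least $1/2$.

Suppose that $I$ is good and that $D_I$ is within $\zeta$ of a grained distribution. By Fact 1.5, the fibres of the projection with mass below $1/(2m)$ have total mass at most $2\zeta$. Collapse each fibre to a representative drawn from $D$ conditioned on that fibre, choosing arbitrarily for fibres of mass zero. The expected transport cost is at most
$$2\zeta+\zeta+2m\cdot\frac{\zeta}{2m}=4\zeta.$$
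Hence $D$ is within EMD $5\zeta$ of the distribution of some multiset of $m$ strings. Overwriting $\lceil\log_2m\rceil\le\zeta n$ bits of each string makes them distinct. So $D$ is within $6\zeta<\varepsilon$ of $\Pi_m$.

For far $D$, it follows that $D_I$ is $\zeta$-far from grained with probability at least $1/2$. Apply to $D_I$ the statistic of Lemmas 2.2 and 2.3, with $\tau=\lceil1/\zeta\rceil$. Its expectation is nonnegative for every $I$. Overall, the expectation is at most $e^{-80\tau}$ on $\Pi_m$ and at least $e^{-50\tau}/2$ on far inputs. The tester reads $O(\log m)$ bits from each of $O(\sqrt m)$ samples. ◀

## 5 Conclusion and open problems

Under the assumptions of Theorem 1.1, a random dataset of size $m$ can imitate a far-from-grained source perfectly for $\Theta(\sqrt{m/\varepsilon})$ samples. Beyond that point, and up to order $m/(\varepsilon\log m)$, counting the repetitions of a single element achieves the best advantage up to a constant in the exponent. Three questions remain.

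- **(i)** What is the leading constant of the threshold, and does a tester that tracks a single element attain it?
- **(ii)** The priors $\pi_\theta$ come from a separating hyperplane. Can priors with the same property be sampled in time polynomial in $m$, for $\theta\in\{0,\frac12\}^\ell$?
- **(iii)** Can the factor $\log m$ between the two bounds of Theorem 1.4 be closed?
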